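\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}
\title{Secure Degrees of Freedom of the Fast-Fading Gaussian Diamond-Wiretap Channel with Distributed Eavesdropper's CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real, single-antenna, fast-fading Gaussian diamond-wiretap channel with $M$ relays that differ in what they know about the eavesdropper. Each relay knows the legitimate channel and is \emph{informed} (it knows all gains to the eavesdropper), \emph{local} (it knows only its own), or \emph{blind} (it knows none). The source has no channel state information (CSI), both receivers have full CSI, and the fading satisfies the usual boundedness conditions. For every mixture of the three types, we determine the largest secure degrees of freedom (d.o.f.) attainable with a given sum of the source-relay link d.o.f.'s. If no relay is blind and at most one is informed, we determine the secure d.o.f.\ for every vector of link d.o.f.'s. It follows that with two relays, the eavesdropper's CSI brings no gain in secure d.o.f.\ unless both relays are informed. We also obtain a matching converse for the scheme of Mukherjee, Xie, and Ulukus for the fading multiple access-wiretap channel in which only some transmitters are informed.

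The converse holds for all codes. The aligned image sets inequality used in earlier converses fails once the inputs may depend on the eavesdropper's gains. We replace it by a decomposition of the signal levels into a part that is saturated at the eavesdropper and a part in which noise shared with the uninformed relays cannot mask their messages.
\end{abstract}

\section{Introduction}
Since the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, secrecy has been studied in many multi-user networks, often through the secure degrees of freedom (d.o.f.). For the $M$-user Gaussian multiple access-wiretap channel, Bagherikaram, Motahari, and Khandani \cite{BMK} achieved a sum secure d.o.f.\ of $\frac{M-1}{M}$ by letting each user invert its own gain to the eavesdropper. Xie and Ulukus \cite{XU} showed that the optimum with full channel state information (CSI) is $\frac{M(M-1)}{M(M-1)+1}$. Mukherjee, Xie, and Ulukus \cite{MXU} showed that under fast fading it falls to $\frac{M-1}{M}$ with no eavesdropper's CSI. For the case where only $m$ users have the eavesdropper's CSI, they achieved $\frac{m(M-1)}{m(M-1)+1}$ \cite[Theorem 4]{MXU}, without a converse.

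Lee, Zhao, and Khisti \cite{LZK} considered the diamond-wiretap channel, in which the transmitters are relays fed by a source over finite-capacity links. The source can then correlate the relay signals, at a cost in link capacity. With no eavesdropper's CSI, they found the secure d.o.f.\ for two relays and for $M$ relays with equal links. With full CSI, they found it for two relays and bounded it for more. Lee and Khisti \cite{LK} extended the former case to wiretapped links.

In these works on the diamond channel, all relays have the same CSI. The schemes in \cite{LZK}, however, make different demands. Message-beamforming can be carried out by relays that know only their own gains to the eavesdropper, whereas cooperative jamming uses the gains of the other relays. This raises the question of how far the results for no eavesdropper's CSI can be improved when knowledge of the eavesdropper is not shared by all relays.

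In this paper, each relay knows all the gains to the eavesdropper, only its own gain, or none. We assume fast fading, no CSI at the source, and full CSI at the receivers. For every mixture of the three types, we characterize the optimal trade-off between the secure d.o.f.\ and the sum of the link d.o.f.'s. When every relay knows its own gain and at most one knows more, we characterize the secure d.o.f.\ for arbitrary individual links.

The main difficulty is the converse. The proofs for no eavesdropper's CSI in \cite{MXU,LZK,LK} use the result of Davoodi and Jafar \cite{DJ} that the eavesdropper's output has essentially at least as much entropy as the legitimate output. This is false in our setting. Relays that know only their own gains can give the eavesdropper no signal and the destination a full d.o.f. We argue with the noise instead. If the noise of one relay is aligned at the destination with the noise of relays that do not know its gain, it can be replaced by a resampled copy of theirs, which is independent of that gain. A projection bound then applies to the copy. To make this work for arbitrary codes, we construct a variable of small entropy that forces all copies to share one optimal decomposition of the signal levels. For achievability, we combine three known schemes with a zero-sum extension of message-beamforming.

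Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. The converse and achievability parts are proved in Sections \ref{sec:conv} and \ref{sec:ach}, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
A source is connected to $M\ge2$ relays by orthogonal links of capacities $C_1,\ldots,C_M$. At time $t$, the legitimate destination and the eavesdropper observe
\begin{align*}
Y_1(t)=\sum_{k=1}^M h_k(t)X_k(t)+N_1(t),\qquad
Y_2(t)=\sum_{k=1}^M g_k(t)X_k(t)+N_2(t),
\end{align*}
respectively. The noises are independent standard Gaussian variables, and $\frac1n\sum_{t=1}^nX_k^2(t)\le P$. The real fading vectors $(h_k(t),g_k(t))_{k=1}^M$ are i.i.d.\ over time. We assume that $1/B\le|h_k(t)|,|g_k(t)|\le B$ for a constant $B$, and that $(g_k(t))_k$ has a uniformly bounded conditional density given $(h_k(t))_k$. Both conditions hold in the model of \cite{LZK}. Let $\theta_k(t)=g_k(t)/h_k(t)$. We write $h$ and $\theta$ for the collections of these coefficients over the block, and $G=(h,\theta)$ for the full CSI.

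Both receivers know $G$, and the source has no CSI. Every relay knows the legitimate gains. An \emph{informed} relay also knows $g_1,\ldots,g_M$, a \emph{local} relay $k$ also knows $g_k$, and a \emph{blind} relay knows nothing more. There are $m$ informed and $m'$ local relays. The converse allows the relays to have their CSI noncausally, while the schemes use only current values.

The message $W$ is uniform on $[1:2^{nR}]$.\footnote{We write $[i:j]=\{i,\ldots,j\}$ and $J_S=(J_k)_{k\in S}$. Logarithms are to base 2.} The source maps it stochastically to $J=(J_1,\ldots,J_M)$ with $J_k\in[1:2^{nC_k}]$. Relay $k$ forms $X_k^n$ from $J_k$, its CSI, and its own independent randomness. The destination forms $\hat W$ from $(Y_1^n,G)$. The rate $R$ is achievable if some sequence of codes has $\Pr(\hat W\ne W)\to0$ and $\frac1nI(W;Y_2^n|G)\to0$.

Suppose that $C_k/(\frac12\log P)\to\alpha_k$ as $P\to\infty$. The secure d.o.f.\ $d_s$ is the largest limit of $R/(\frac12\log P)$ over achievable rates. We put $A=\sum_k\alpha_k$ and $C=\sum_kC_k$.

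\section{Main Results}\label{sec:main}
The types of the relays enter the first result through two integers,
\begin{align*}
\kappa=\max\{m,1\}\,(M-1),\qquad
\rho=\max\big\{1,\ m+m'-1,\ \min\{m,M-1\}\big\}.
\end{align*}

\begin{thm}\label{thm:sum}
For the fast-fading diamond-wiretap channel of Section \ref{sec:model}, with any mixture of informed, local, and blind relays and any $A\ge0$,
\begin{align}
\max_{\alpha_1+\cdots+\alpha_M=A}d_s=\min\left\{A,\ \frac{\rho A+\kappa}{\rho+\kappa+1},\ 1\right\}.\label{eq:sum}
\end{align}
If all relays have the same type, the maximum is attained by equal links.
\end{thm}

\begin{thm}\label{thm:all}
For the same channel, suppose that no relay is blind and at most one is informed. If $\alpha_1\ge\cdots\ge\alpha_M$, then
\begin{align}
d_s=\min\left\{A,\ \min_{s\in[1:M]}\frac{(s-1)A+\sum_{k>s}\alpha_k+M-1}{s+M-1},\ 1\right\}.\label{eq:all}
\end{align}
\end{thm}

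The middle term in \eqref{eq:sum} is equivalent to $d_s\le\rho(A-d_s)+\kappa(1-d_s)$. Thus, a unit of link d.o.f.\ in excess of the message protects at most $\rho$ units of message, and a unit of the destination's signal space given up to noise protects at most $\kappa$ units.

Consider equal links $\alpha_k=\alpha$. When the relays are all blind, all local, and all informed, the middle term is
\begin{align*}
\frac{M\alpha+M-1}{M+1},\qquad\frac{(M-1)(M\alpha+1)}{2M-1},\qquad\frac{M-1}{M}(1+\alpha),
\end{align*}
respectively. The first is the value in \cite[Theorem 6]{LZK}, and the third is the upper bound in \cite[Theorem 5]{LZK}. For $M\ge3$, local CSI gives a curve different from both. For example, when $M=3$ and $\alpha=\frac13$, the secure d.o.f.'s are $\frac34$, $\frac45$, and $\frac89$. For two relays, there is no intermediate curve.

\begin{cor}\label{cor:two}
Let $M=2$ and $\alpha_1\ge\alpha_2$. Unless both relays are informed,
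$d_s=\min\{A,\frac{A+1}{3},\frac{\alpha_2+1}{2},1\}$, which is the secure d.o.f.\ with no eavesdropper's CSI.
\end{cor}
\begin{IEEEproof}
For the upper bound, make every blind relay local and apply Theorem \ref{thm:all}. This value is achievable with no eavesdropper's CSI by \cite[Theorem 2]{LZK}.
\end{IEEEproof}

\begin{cor}\label{cor:mac}
Consider the $M$-user Gaussian multiple access-wiretap channel with the fading of Section \ref{sec:model}, in which $m\ge1$ users are informed and the others are local or blind. Its sum secure d.o.f.\ is at most $\frac{m(M-1)}{m(M-1)+1}$, the value achieved in \cite[Theorem 4]{MXU}.
\end{cor}
\begin{IEEEproof}
A code with messages $W_1,\ldots,W_M$ and sum secure d.o.f.\ $d$ is a diamond code with $J_k=W_k$ and $A=d$. Then \eqref{eq:sum} gives $(\kappa+1)d\le\kappa$.
\end{IEEEproof}

\begin{rem}
For prescribed individual links and a general mixture of types, Proposition \ref{prop} below gives upper bounds. We do not claim that they are always tight.
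\end{rem}

\section{Converse}\label{sec:conv}
Let $\cN$ be the set of relays that are not informed. A \emph{group} is either a single informed relay or a nonempty subset of $\cN$ with at most one local relay. Both converses follow from the next result.

\begin{prop}\label{prop}
For every $k$, we have $Md_s\le A-\alpha_k+M-1$. If $S_1,\ldots,S_s$ are disjoint groups with union $U$ and $s\ge2$, then
\begin{align}
(s+\kappa)d_s\le(s-1)A+\sum_{k\notin U}\alpha_k+\kappa.\label{eq:prop}
\end{align}
\end{prop}

\subsection{Discretization and notation}
Fix $P$ and a sequence of codes achieving $R$. We write $a\lesssim b$ if $a\le b+\eta(P)\,n\log P$ for all large $n$, where $\eta(P)\to0$. The function $\eta$ never depends on the code or on the profiles introduced below. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$, and call $a$ \emph{negligible} if $a\approx0$. Signals are vectors of length $n$, and operations on them are coordinatewise.

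We first pass to bounded integer inputs, as in \cite{DJ,MXU}. Let $p=\lceil\sqrt P\rceil$ and write $\lfloor h_kX_k\rfloor=pO_k+\bar X_k$ with $\bar X_k\in[0:p-1]^n$. By the power constraint, the integers $O_k(t)$ have bounded average second moment, so $H(O_k)=O(n)$. For the rest of this section, $X_k$ denotes $\bar X_k$. For $T\subseteq[1:M]$, let
\begin{align*}
Y_T=\sum_{k\in T}X_k,\qquad E_T=\sum_{k\in T}\theta_kX_k,\qquad Y=Y_{[1:M]},\qquad E=E_{[1:M]}.
\end{align*}
Given $G$ and the $O_k$'s, the two channel outputs differ from $Y$ and $E$ by known shifts, bounded terms, and unit-variance noise. Hence, Fano's inequality and the secrecy constraint give
\begin{align}
H(W|Y,G)\approx0,\qquad H(W|J)\approx0,\qquad I(W;\lfloor E\rfloor|G)\approx0,\label{eq:basic}
\end{align}
where the second relation uses the Markov chain $W-J-(Y,G)$.

Let $K$ be the least positive integer with $2^{K^2}>MB^2p$, and let $q=2^K$. Then $K^2/(\frac12\log P)\to1$. We call a signal \emph{bounded} if its entries have magnitude less than $q^K$. All $Y_T$ and $E_T$ are bounded. A \emph{profile} is a random vector $\ell\in[0:K]^n$, which may depend on the other variables in any way. Define
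\begin{align*}
[Z]_\ell=\Big(\ell,\ \big(\lfloor Z(t)/q^{\ell(t)}\rfloor\big)_{t=1}^n\Big),\qquad|\ell|=K\,\Ex\sum_{t=1}^n\ell(t).
\end{align*}
Thus, $[Z]_\ell$ discards the lowest $\ell(t)$ base-$q$ digits at time $t$, and $|\ell|\le nK^2$ is the mean number of discarded bits. For a tuple of signals, the bracket applies to each member. Constant profiles are denoted by $0$ and $K$, and $\ell\le\ell'$ is meant coordinatewise and almost surely.

Let $\sP$ be the law of $\Omega=(h,\theta,J,X_{[1:M]})$. Define a reference law $\sP^\circ$ by making the $\theta_k(t)$ i.i.d.\ uniform on $[-B^2,B^2]$ and independent of $(h,J)$, and keeping the encoders. Outside the support of the fading, the encoders are extended in any way that respects the types. The bounded density assumption gives $D(\sP\|\sP^\circ)=O(n)$. All entropies are computed under $\sP$. We use the following facts repeatedly.
\begin{itemize}
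\item[(F1)] Call a variable of negligible entropy a \emph{label}. Conditioning on a label changes entropies and mutual informations negligibly. Every profile is a label, as is $[Z]_K$ for bounded $Z$.
\item[(F2)] For bounded coefficient vectors $c_i$, the entropy of $[\sum_ic_iZ_i]_\ell$ given the $c_i$ and the $[Z_i]_\ell$ is $O(n)$. If $\ell\le\ell'$, then $[Z]_{\ell'}$ is determined by $[Z]_\ell$ and $\ell'$, and $H([Z]_\ell|[Z]_{\ell'})\lesssim|\ell'|-|\ell|$.
\item[(F3)] If $Z$ and $Z'$ are independent given $\Gamma$ under $\sP^\circ$, then $I(Z;Z'|\Gamma)\le D(\sP\|\sP^\circ)\approx0$. By (F1), the entropies of their quantized versions given $\Gamma$ are additive up to negligible terms, for any profiles.
\item[(F4)] In the situation of (F3), for $\ell\le\ell'$,
\begin{align*}
H([Z+Z']_\ell\,|\,[Z+Z']_{\ell'},\Gamma)\gtrsim H([Z]_\ell\,|\,[Z]_{\ell'},\Gamma).
\end{align*}
To see this, condition the left side on $Z'$ and apply (F2) and (F3).
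\end{itemize}
Facts (F3) and (F4) remain valid for extensions of $\sP$ and $\sP^\circ$ whose divergence is negligible.

Define the following functions of a profile:
\begin{gather*}
e(\ell)=H([E]_\ell|G),\qquad\sigma_T(\ell)=H([Y_T]_\ell|J,G),\\
\sigma=\sigma_{[1:M]},\qquad u_j=\sigma_{\{j\}},\qquad w_j=\sigma_{\cN\cup\{j\}}-\sigma_{\cN\setminus\{j\}},\\
\phi(\ell)=e(\ell)-\sum_{j=1}^Mu_j(\ell),\qquad F(\ell)=\phi(\ell)+|\ell|+M\sigma(\ell).
\end{gather*}
Here $u_j$ is the noise injected by relay $j$, $\sigma$ is the noise seen at the destination, and $w_j$ is the part of the noise of relay $j$ that is not aligned with the noise of the other relays in $\cN$. For $\ell\le\ell'$, write $\Delta f=f(\ell)-f(\ell')$. By (F4),
\begin{align}
\Delta\sigma_T\lesssim\Delta\sigma_{T'}\quad\text{and}\quad\sigma_T\lesssim\sigma_{T'}\qquad\text{for }T\subseteq T'.\label{eq:mono}
\end{align}

Two consequences of \eqref{eq:basic} will be needed. For every profile $\ell$,
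\begin{align}
\sigma(0)\lesssim nK^2-nR,\qquad\phi(\ell)\lesssim H(J)-nR.\label{eq:budget}
\end{align}
The first is the trade-off between rate and randomness used in \cite{LZK}. It follows from $nR\lesssim I(J;Y|G)=H(Y|G)-\sigma(0)$. For the second,
\begin{align*}
\phi(\ell)\lesssim I(J;[E]_\ell|G)\lesssim I(W;\lfloor E\rfloor|G)+H(J|W)\approx H(J)-nR.
\end{align*}

\subsection{Two lemmas on profiles}
The first lemma shows that a random linear combination loses entropy only by filling the levels below some profile. Its collision estimate is that of the aligned image sets method \cite{DJ} and of Kaufman's proof of the projection theorem \cite{Kaufman}.

\begin{lem}\label{lem:proj}
Let $Z=(Z_0,\ldots,Z_r)$ with $r<M$ be bounded signals, and let $\Psi=\sum_{j=0}^rc_jZ_j$. Suppose that $c_0$ is a function of a variable $\Lambda$ and that $B^{-2}\le|c_0(t)|\le B^2$. Suppose also that the conditional law of $c=(c_1,\ldots,c_r)$ given $(Z,\Lambda)$ has negligible average divergence from the uniform law on $[-B^2,B^2]^{rn}$. Then, for every profile $\ell$, there is a profile $\lambda\ge\ell$ with
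\begin{align*}
H([\Psi]_\ell|\Lambda,c)\gtrsim|\lambda|-|\ell|+H([Z]_\lambda|\Lambda,c).
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $z_j=\lfloor Z_j/q^\ell\rfloor$, and let $\mu$ be the conditional law of $z=(z_j)_j$ given $(\Lambda,\ell)$. Below, $\gamma_1$ and $\gamma_2\ge1$ depend only on $M$ and $B$. Each entry of $\lfloor\Psi/q^\ell\rfloor$ is within $\gamma_1$ of the corresponding entry of $\sum_jc_jz_j$. Hence, the set of values of $z$ compatible with $([\Psi]_\ell,\Lambda,c)$ has $\mu$-measure at most
\begin{align*}
\pi(z,c)=\mu\Big\{z':\Big|\sum_jc_j(t)\big(z_j(t)-z'_j(t)\big)\Big|\le2\gamma_1\text{ for all }t\Big\}.
\end{align*}
Gibbs' inequality, with $\mu$ conditioned on that set, gives $H(z|[\Psi]_\ell,\Lambda,c)\le H(z|\Lambda,\ell)+\Ex\log\pi$. The hypothesis and (F1) give $I(z;c|\Lambda,\ell)\approx0$. Therefore,
\begin{align}
H([\Psi]_\ell|\Lambda,c)\gtrsim-\Ex\log\pi(z,c)\overset{(a)}{\gtrsim}-\Ex\log\bar\pi(z),\label{eq:coll}
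\end{align}
where $\bar\pi(z)$ is the average of $\pi(z,c)$ over uniform $c$. Step $(a)$ applies the inequality $\Ex_{\nu}\log f\le\log\Ex_{\nu'}f+D(\nu\|\nu')$ conditionally on $(z,\Lambda,\ell)$.

Fix $z'$ and $t$. Let $\delta_j=z_j(t)-z_j'(t)$ and $\delta=\max_j|\delta_j|$. If $\delta>0$, then for uniform $c$ the event $|\sum_jc_j(t)\delta_j|\le2\gamma_1$ has probability at most $\gamma_2/\delta$. Indeed, if $|\delta_j|\ge\delta/(2MB^4)$ for some $j\ge1$, we integrate over $c_j(t)$. Otherwise, the sum has magnitude at least $\delta/(2B^2)$, so the event is empty unless $\delta\le4B^2\gamma_1$.

Assign to $z'$ the vector $\lambda$ in which $\lambda(t)\in[\ell(t):K]$ is the least level with $\delta\le2q^{\lambda(t)-\ell(t)}$. The probability at time $t$ is then at most $\gamma_2q^{1-\lambda(t)+\ell(t)}$. Moreover, after $z$ and $z'$ are quantized to level $\lambda$, their entries differ by at most 2. Let $\mu_\lambda(y)$ be the $\mu$-probability that the quantization to level $\lambda$ is within 2 of $y$ in every entry. By independence over time,
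\begin{align*}
\bar\pi(z)\le(\gamma_2q)^n\sum_{\lambda\ge\ell}q^{-\sum_t(\lambda(t)-\ell(t))}\mu_\lambda([Z]_\lambda).
\end{align*}
There are at most $(K+1)^n$ terms. Let the profile $\lambda$ be the index of the largest. Since $n\log(\gamma_2q(K+1))=O(nK)$ is negligible,
\begin{align*}
-\Ex\log\bar\pi(z)\gtrsim|\lambda|-|\ell|-\Ex\log\mu_\lambda([Z]_\lambda).
\end{align*}
Finally, $\sum_y\mu_\lambda(y)\le5^{Mn}$, so Gibbs' inequality gives $-\Ex\log\mu_\lambda([Z]_\lambda)\gtrsim H([Z]_\lambda|\Lambda)$. Together with \eqref{eq:coll}, this proves the lemma.
\end{IEEEproof}

We will apply Lemma \ref{lem:proj} to resampled copies of the signals. The resulting profile depends on the copies, so it does not directly describe the original signals. The next lemma removes this obstacle. Its proof combines the greedy construction for polymatroids \cite{Edmonds} with the multiplicative weights proof of the minimax theorem \cite{FS}.

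\begin{lem}\label{lem:label}
Let $Z_0,\ldots,Z_r$ with $r<M$ be bounded signals, let $\Gamma_0,\ldots,\Gamma_r$ be arbitrary variables, and let $\ell$ be a profile. There are a profile $\ell'\ge\ell$ and a label $Q$ determining $(\ell,\ell')$ with the following property. If $(Z'_j,\Gamma'_j,Q)$ has the same law as $(Z_j,\Gamma_j,Q)$ for each $j$ separately, then every profile $\lambda\ge\ell$ satisfies
\begin{align*}
|\lambda|+\sum_jH([Z'_j]_\lambda|\Gamma'_j)\gtrsim|\ell'|+\sum_jH([Z'_j]_{\ell'}|\Gamma'_j).
\end{align*}
\end{lem}
\begin{IEEEproof}
A \emph{cell} is a pair $(t,a)\in[1:n]\times[1:K]$. The digit of $Z$ in this cell is $\lfloor Z(t)/q^{a-1}\rfloor\bmod q$. The cell is \emph{above} $\lambda$ if $a>\lambda(t)$. Thus, $[Z]_\lambda$ consists of $\lambda$, $[Z]_K$, and the digits above $\lambda$.

We start with $Q_0=(\ell,([Z_j]_K)_j)$ and run $\tau=\lceil\sqrt K\rceil$ rounds. In round $i$, each time $t$ is given a distribution $p_{it}$ on $[\ell(t):K]$. It is a function of $Q_{i-1}$ and is specified below. Let $\xi$ be uniform on $(0,1)$ and independent of everything else, and let $\lambda_i(t)$ be the $\xi$-quantile of $p_{it}$. The cell $(t,a)$ is above $\lambda_i$ exactly when $\xi\le p_{it}([0:a-1])$. Order the cells by decreasing $p_{it}([0:a-1])$, breaking ties by a fixed rule. Then the cells above $\lambda_i$ always form an initial segment.

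Let $\imath_{ij}(t,a)$ be minus the logarithm of the conditional probability of the digit of $Z_j$ in cell $(t,a)$, given its digits in the earlier cells, $\Gamma_j$, and $Q_{i-1}$. Put
\begin{align*}
b_{ij}(t,a)=\min\{K,\lceil\imath_{ij}(t,a)\rceil\},\qquad b_{ij}(\lambda)=\sum_t\sum_{a>\lambda(t)}b_{ij}(t,a).
\end{align*}
Form $Q_i$ by appending all the $b_{ij}(t,a)$ to $Q_{i-1}$. Then $H(Q_\tau)=O(nK^{3/2}\log K)$, so $Q_\tau$ is a label.

A digit has $2^K$ values, so $\Pr(\imath_{ij}(t,a)>K+x)\le2^{-x}$. Hence, $\Ex|b_{ij}(t,a)-\imath_{ij}(t,a)|\le3$. The chain rule along an initial segment and (F1) now give, uniformly in $i$,
\begin{align}
\Ex\,b_{ij}(\lambda_i)\approx H([Z_j]_{\lambda_i}|\Gamma_j),\qquad\Ex\,b_{ij}(0)\approx H([Z_j]_0|\Gamma_j).\label{eq:tight}
\end{align}

Let $(Z_j',\Gamma_j',Q_\tau)$ have the same law as $(Z_j,\Gamma_j,Q_\tau)$, and let $\lambda$ be any profile. Given $\Gamma'_j$, $Q_\tau$, and the earlier digits of $Z'_j$, at most $2^{b_{ij}(t,a)}$ values are possible in cell $(t,a)$. This is trivial if $b_{ij}(t,a)=K$, and otherwise each possible value has conditional probability at least $2^{-b_{ij}(t,a)}$ in the law defining $\imath_{ij}$. Going through the cells in order, we see that $[Z'_j]_0$ has at most $2^{b_{ij}(0)-b_{ij}(\lambda)}$ possible values given $(\Gamma'_j,Q_\tau,[Z'_j]_\lambda)$. With the second relation in \eqref{eq:tight}, this yields
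\begin{align}
H([Z'_j]_\lambda|\Gamma'_j)\gtrsim\Ex\,b_{ij}(\lambda).\label{eq:cert}
\end{align}

It remains to choose $p_{it}$. At time $t$, assign to level $a$ the loss $Ka+\sum_j\sum_{a'>a}b_{ij}(t,a')$, which lies in $[0,MK^2]$. Let $p_{it}$ be given by the exponential weights rule applied to the losses of the earlier rounds. For every sequence of such losses, the average loss of this rule exceeds that of the best fixed level by at most $MK^2\sqrt{\ln(K+1)/(2\tau)}=o(K^2)$ \cite[Theorem 2.2]{CBL}. Summing over $t$ and taking expectations, we obtain for every $\lambda\ge\ell$
\begin{align*}
\frac1\tau\sum_i\Big(|\lambda_i|+\sum_j\Ex\,b_{ij}(\lambda_i)\Big)\lesssim|\lambda|+\frac1\tau\sum_{i,j}\Ex\,b_{ij}(\lambda).
\end{align*}
Let $\ell'$ be the $\lambda_i$ that minimizes $|\lambda_i|+\sum_jH([Z_j]_{\lambda_i}|\Gamma_j)$, and let $Q=(Q_\tau,\ell')$. Apply \eqref{eq:tight} on the left and \eqref{eq:cert} on the right. Since $\ell'$ is a function of $Q$, we have $H([Z_j]_{\ell'}|\Gamma_j)=H([Z'_j]_{\ell'}|\Gamma'_j)$, and the lemma follows.
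\end{IEEEproof}

\subsection{Aligned noise at the eavesdropper}
The next lemma is the only place where the limits on the relays' CSI are used.

\begin{lem}\label{lem:key}
Fix a group $S\subseteq\cN$, and let $e_T(\ell)=H([E_T]_\ell|J_{S^c},G)$ and $x_S(\ell)=H([X_S]_\ell|J_{S^c},G)$. Consider the inequalities
\begin{align}
e_S&\gtrsim x_S,\label{eq:k0}\\
e_{\cN}&\gtrsim e_S+\sum_{j\in\cN\setminus S}(u_j-w_j),\label{eq:k1}\\
e_{[1:M]}&\gtrsim e_{\cN}+\sum_{j\notin\cN}(u_j-w_j).\label{eq:k2}
\end{align}
For each of them and every profile $\ell$, there is a profile $\ell'\ge\ell$ such that the inequality holds at $\ell'$ and $F(\ell')\lesssim F(\ell)$.
\end{lem}
\begin{IEEEproof}
If $T'\supseteq S$, then $E_{T'}$ and $E-E_{T'}$ are independent given $(J_{S^c},G)$. Since conditioning reduces entropy, (F4) gives $\Delta e\gtrsim\Delta e_{T'}$. To obtain $F(\ell')\lesssim F(\ell)$, it thus suffices to show, for some $T'\supseteq S$, that
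\begin{align}
\Delta e_{T'}\gtrsim|\ell'|-|\ell|-\sum_{j=1}^M(\Delta\sigma-\Delta u_j).\label{eq:in}
\end{align}
Every term of the sum is $\gtrsim0$ by \eqref{eq:mono}.

For \eqref{eq:k0}, apply Lemma \ref{lem:proj} to $\Psi=E_S$ and $Z=X_S$. Give index 0 to the local relay in $S$, or to any member if there is none. Let $c$ consist of the $\theta_j$ of the other members, and let $\Lambda$ be the rest of $(J_{S^c},G)$. No relay in $S$ knows $c$, so under $\sP^\circ$ it is uniform and independent of $(Z,\Lambda)$. We obtain $\ell'\ge\ell$ with $e_S(\ell)\gtrsim|\ell'|-|\ell|+x_S(\ell')$. By (F2), $\Delta e_S\lesssim|\ell'|-|\ell|$ and $e_S(\ell')\lesssim x_S(\ell')$. Both must therefore be tight, which gives \eqref{eq:in} and \eqref{eq:k0}.

We treat \eqref{eq:k1} and \eqref{eq:k2} together. Let $(T,T')$ be $(S,\cN)$ or $(\cN,[1:M])$, respectively, and let $\cA=T'\setminus T$.

\emph{Step 1: Copies.} Apply Lemma \ref{lem:label} to
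\begin{align*}
Z_0=E_T,\quad\Gamma_0=(J_{S^c},G),\qquad Z_j=Y_{\cN\setminus\{j\}},\quad\Gamma_j=(J,G)\quad(j\in\cA),
\end{align*}
obtaining $\ell'$ and $Q$. For $j\in\cA$, let $\Omega_j=(h,J_{S^c},\theta_j,X_j)$ if $j\in\cN$, and let $\Omega_j=(h,J_{S^c},\theta,X_j)$ otherwise. Given $(\Omega,Q)$, draw copies $\Omega^{(j)}$ of $\Omega$ independently for $j\in\cA$, where $\Omega^{(j)}$ follows the conditional law of $\Omega$ given $(\Omega_j,Q)$. Then $(\Omega^{(j)},Q)$ has the law of $(\Omega,Q)$, and $\Omega^{(j)}$ agrees with $\Omega$ on $\Omega_j$. Let $(Z'_j,\Gamma'_j)$ be computed from $\Omega^{(j)}$, and let $(Z'_0,\Gamma'_0)=(Z_0,\Gamma_0)$.

Extend $\sP^\circ$ in the same way, drawing $\Omega^{(j)}$ from $\sP^\circ$ conditioned on $\Omega_j$ alone. By the chain rule, copy $j$ adds to the divergence at most
\begin{align*}
\Ex\,D(\sP_{\Omega|\Omega_j,Q}\|\sP^\circ_{\Omega|\Omega_j})=I(\Omega;Q|\Omega_j)+\Ex\,D(\sP_{\Omega|\Omega_j}\|\sP^\circ_{\Omega|\Omega_j})\le H(Q)+O(n).
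\end{align*}
So the divergence between the extended laws of $(\Omega,(\Omega^{(j)})_j)$ is negligible.

Let $\Gamma=(\Gamma'_0,(\Gamma'_j)_{j\in\cA})$. Under $\sP^\circ$, copy $j$ redraws $J_S$ given $J_{S^c}$, redraws the coordinates of $\theta$ that are not in $\Omega_j$, and reruns the encoders other than $j$. Hence, under $\sP^\circ$, the following hold.
\begin{itemize}
\item[(i)] Given $\Gamma$, the signals $Z'_0$, $Z'_j$ ($j\in\cA$), and $X_j$ ($j\in\cA$) are mutually independent. Their conditional laws depend only on $\Gamma'_0$, $\Gamma'_j$, and $(J_j,G)$, respectively.
\item[(ii)] The vector $\theta_{\cA}$ is uniform and independent of $(Z',\Lambda)$, where $Z'=(Z'_0,Z'_{\cA})$ and $\Lambda$ is $\Gamma$ with all occurrences of $\theta_{\cA}$ removed.
\end{itemize}
For (ii), note that $Z'_0$ uses only $\theta_T$ and that $Z'_j$ uses only $\theta^{(j)}_{\cN\setminus\{j\}}$. The latter coefficients are freshly drawn when $\cA\subseteq\cN$, and they equal $\theta_{\cN}$ when $\cA$ is the set of informed relays.

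\emph{Step 2: Projection.} Let $\Psi=Z'_0+\sum_{j\in\cA}\theta_jZ'_j$. By (ii), Lemma \ref{lem:proj} applies. By (i) and (F3), $H([Z']_\lambda|\Gamma)\approx\sum_jH([Z'_j]_\lambda|\Gamma'_j)$ for every profile $\lambda$. Lemmas \ref{lem:proj} and \ref{lem:label} thus give
\begin{align*}
H([\Psi]_\ell|\Gamma)\gtrsim|\ell'|-|\ell|+H([Z']_{\ell'}|\Gamma).
\end{align*}
By the chain rule and by (F2), respectively, it follows that
\begin{align}
H([\Psi]_\ell\,|\,[Z']_{\ell'},\Gamma)&\gtrsim|\ell'|-|\ell|,\label{eq:psi1}\\
H([\Psi]_{\ell'}|\Gamma)&\gtrsim e_T(\ell')+\sum_{j\in\cA}\sigma_{\cN\setminus\{j\}}(\ell').\label{eq:psi2}
\end{align}

\emph{Step 3: Return to the actual signals.} This step uses the data processing argument behind the Kaimanovich--Vershik inequality \cite{KV}. Let $(\lambda,\lambda')$ be $(\ell,\ell')$ or $(\ell',K)$. Let $\hat H$ and $\hat I$ denote entropy and mutual information of signals quantized at $\lambda$, conditioned on $(\Gamma,[Z']_{\lambda'},[X_{\cA}]_{\lambda'})$. Apart from a label, the extra conditioning consists of separate functions of the signals in (i). So $\hat H$ is additive over these signals up to negligible terms. Put $Y'_j=X_j+Z'_j$ and
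\begin{align*}
\tilde E=\Psi+\sum_{j\in\cA}\theta_jX_j=E_{T'}+\sum_{j\in\cA}\theta_jZ'_j=Z'_0+\sum_{j\in\cA}\theta_jY'_j.
\end{align*}
Conditioning the first expression on $X_{\cA}$ gives
\begin{align*}
\hat H(\tilde E)\gtrsim H([\Psi]_\lambda\,|\,[Z']_{\lambda'},\Gamma).
\end{align*}
On the other hand,
\begin{align*}
\hat H(\tilde E)-\hat H(E_{T'})\overset{(a)}{\lesssim}\hat I(Z'_{\cA};\tilde E)\overset{(b)}{\lesssim}\hat I(Z'_{\cA};Z'_0,Y'_{\cA})\overset{(c)}{\lesssim}\sum_{j\in\cA}\big(\hat H(Y'_j)-\hat H(X_j)\big),
\end{align*}
where $Y'_{\cA}=(Y'_j)_{j\in\cA}$. Steps $(a)$ and $(b)$ use (F2) with the second and third expressions for $\tilde E$. Step $(c)$ uses subadditivity and $\hat H(Z'_0,Y'_{\cA}|Z'_{\cA})\approx\hat H(Z'_0)+\sum_j\hat H(X_j)$.

Now, $Y'_j$ is the signal $Y_{\cN\cup\{j\}}$ of the copy $\Omega^{(j)}$, and $\lambda,\lambda'$ are functions of $Q$. The conditioning determines $[Y'_j]_{\lambda'}$ and $[E_{T'}]_{\lambda'}$ up to negligible entropy. Hence,
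\begin{gather*}
\hat H(Y'_j)\lesssim\sigma_{\cN\cup\{j\}}(\lambda)-\sigma_{\cN\cup\{j\}}(\lambda'),\qquad\hat H(X_j)\approx u_j(\lambda)-u_j(\lambda'),\\
\hat H(E_{T'})\lesssim e_{T'}(\lambda)-e_{T'}(\lambda').
\end{gather*}
With $f_j=\sigma_{\cN\cup\{j\}}-u_j$, we conclude that
\begin{align*}
e_{T'}(\lambda)-e_{T'}(\lambda')\gtrsim H([\Psi]_\lambda\,|\,[Z']_{\lambda'},\Gamma)-\sum_{j\in\cA}\big(f_j(\lambda)-f_j(\lambda')\big).
\end{align*}
For $(\lambda,\lambda')=(\ell,\ell')$, this gives \eqref{eq:in} by \eqref{eq:psi1} and \eqref{eq:mono}. For $(\lambda,\lambda')=(\ell',K)$, all quantities at level $K$ are negligible. Since $\sigma_{\cN\setminus\{j\}}-f_j=u_j-w_j$, \eqref{eq:psi2} gives \eqref{eq:k1} or \eqref{eq:k2} at $\ell'$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop}}
The first bound follows the full-CSI argument of \cite{LZK}. Given $\lfloor E\rfloor$, $G$, and the other inputs, $X_k$ has entropy $O(n)$. Hence, by \eqref{eq:basic},
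\begin{align*}
nR\lesssim H(Y|\lfloor E\rfloor,G)\lesssim\sum_{j\ne k}H(X_j|G)\le\sum_{j\ne k}\big(nC_j+u_j(0)\big).
\end{align*}
It remains to use $u_j(0)\lesssim\sigma(0)\lesssim nK^2-nR$.

To prove \eqref{eq:prop}, fix $\epsilon>0$. From now on, the negligible terms may depend on $\epsilon$. Choose a profile $\ell$ for which $F(\ell)-\epsilon|\ell|$ is within 1 of its infimum over all profiles. Then
\begin{align}
F(\ell)\lesssim F(0)+\epsilon nK^2.\label{eq:F0}
\end{align}
Any profile $\ell'$ supplied by Lemma \ref{lem:key} satisfies $\epsilon(|\ell'|-|\ell|)\le F(\ell')-F(\ell)+1\lesssim0$. By (F2), every entropy in that lemma then has the same value at $\ell$ and $\ell'$, up to negligible terms. Thus, \eqref{eq:k0}--\eqref{eq:k2} all hold at $\ell$, for every group $S\subseteq\cN$. Below, functions without an argument are evaluated at $\ell$, and $X=X_{[1:M]}$.

For any group $S$, with $x_S$ defined as in Lemma \ref{lem:key}, let
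\begin{align*}
v_S=I(J_S;[X]_\ell|J_{S^c},G)\approx x_S-\sum_{j\in S}u_j.
\end{align*}
If $S\subseteq\cN$, we add \eqref{eq:k0}--\eqref{eq:k2} and use $e\ge e_{[1:M]}$. If $S=\{i\}$ is an informed relay, conditioning on $J_{S^c}$ and the other inputs gives $e\gtrsim x_S$. In the two cases,
\begin{align}
v_S-\phi\lesssim\sum_{j\notin S}w_j\quad(S\subseteq\cN),\qquad v_{\{i\}}-\phi\lesssim\sum_{j\ne i}u_j\quad(i\notin\cN).\label{eq:mask}
\end{align}
We claim that
\begin{align}
\sum_{i=1}^s(v_{S_i}-\phi)\lesssim\kappa\sigma.\label{eq:masksum}
\end{align}
For $j\in\cN$, we have $w_j\approx I([X_j]_\ell;[Y_{\cN}]_\ell|J,G)\ge0$. The inputs are independent given $(J,G)$, so for $T\subseteq\cN$,
\begin{align*}
\sum_{j\in T}w_j\lesssim I([X_T]_\ell;[Y_{\cN}]_\ell|J,G)\approx\sigma_{\cN}-\sigma_{\cN\setminus T}.
\end{align*}
If $m=0$, each $j$ lies outside at most $M-1$ of the groups. The left side of \eqref{eq:masksum} is then $\lesssim(M-1)\sum_jw_j\lesssim(M-1)\sigma$. Now let $m\ge1$. For informed $j$, \eqref{eq:mono} gives $w_j\lesssim\sigma-\sigma_{\cN}$. Thus, a group $S\subseteq\cN$ with a member $k$ satisfies
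\begin{align*}
v_S-\phi\lesssim\sigma_{\cN}-u_k+m(\sigma-\sigma_{\cN})\lesssim m(\sigma-u_k).
\end{align*}
These groups together contribute $\lesssim m\sum_{k\in\cN}(\sigma-u_k)$. By \eqref{eq:mask}, the informed groups together contribute $\lesssim m(m-1)\sigma+m\sum_{k\in\cN}u_k$. The total is $m(M-1)\sigma$, which proves \eqref{eq:masksum}.

Next, we account for the dependence among the $J_k$'s. By the chain rule,
\begin{align*}
H(J|[X]_\ell,G)\ge\sum_{i=1}^sH(J_{S_i}|J_{S_i^c},[X]_\ell,G)\ge\sum_{i=1}^s\Big(H(J)-n\sum_{k\notin S_i}C_k-v_{S_i}\Big).
\end{align*}
Together with \eqref{eq:masksum}, this gives
\begin{align}
I(J;[X]_\ell|G)\lesssim s\phi+\kappa\sigma+(s-1)\big(nC-H(J)\big)+n\sum_{k\notin U}C_k.\label{eq:IJX}
\end{align}

We now split the message at the profile $\ell$. By secrecy,
\begin{align*}
nR\approx H(W|[E]_\ell,G)\le H([Y]_\ell|[E]_\ell,G)+H(W|[Y]_\ell,G).
\end{align*}
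By (F2) and (F3), the first term is
\begin{align*}
H([Y]_\ell|[E]_\ell,G)\lesssim H([X]_\ell|G)-e\approx I(J;[X]_\ell|G)-\phi.
\end{align*}
By \eqref{eq:basic}, the second term is
\begin{align*}
H(W|[Y]_\ell,G)\lesssim I(W;Y|[Y]_\ell,G)\lesssim|\ell|-H(Y|[Y]_\ell,J,G)\approx|\ell|-\big(\sigma(0)-\sigma\big).
\end{align*}
Also, \eqref{eq:F0} says that $|\ell|+\phi\lesssim\phi(0)+M(\sigma(0)-\sigma)+\epsilon nK^2$. Combining these bounds with \eqref{eq:IJX}, we get
\begin{align*}
nR&\lesssim\phi(0)+(s-2)\phi+(s-1)\big(nC-H(J)\big)+n\sum_{k\notin U}C_k\\
&\qquad+(M-1)\big(\sigma(0)-\sigma\big)+\kappa\sigma+\epsilon nK^2\\
&\overset{(a)}{\lesssim}(s-1)n(C-R)+n\sum_{k\notin U}C_k+\kappa n(K^2-R)+\epsilon nK^2,
\end{align*}
where $(a)$ uses \eqref{eq:budget}, $s\ge2$, $\kappa\ge M-1$, and $\sigma\lesssim\sigma(0)$. Divide by $nK^2$ and let $n\to\infty$, $P\to\infty$, and $\epsilon\to0$, in this order. This gives \eqref{eq:prop}. \hfill\IEEEQED

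\subsection{Proof for the converse parts of Theorems \ref{thm:sum} and \ref{thm:all}}
The cut-set bound gives $d_s\le\min\{A,1\}$. For Theorem \ref{thm:sum}, place each informed or local relay in its own group. Add the blind relays, if any, to the group of a local relay, or make them one new group if there is no local relay. If this produces only one group, split it in two. The result is a partition of $[1:M]$ into $\rho+1$ groups, and \eqref{eq:prop} gives $(\rho+1+\kappa)d_s\le\rho A+\kappa$.

For Theorem \ref{thm:all}, we have $\kappa=M-1$. The term $s=1$ in \eqref{eq:all} is the first bound of Proposition \ref{prop} with $k=1$. The other terms follow from \eqref{eq:prop} with the groups $\{1\},\ldots,\{s\}$. \hfill\IEEEQED

\section{Achievability}\label{sec:ach}
We return to the original inputs $X_k$ and time-share among four schemes. Links that are not mentioned are unused.
\begin{itemize}
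\item {[Scheme 1 achieving $\alpha_k=d_s=\frac{M-1}{M}$ for any one relay $k$. Blind cooperative jamming \cite{MXU,LZK}]:} The noises of all relays align at the destination and fill the eavesdropper's signal space.
\item {[Scheme 2 achieving $\alpha_k=\frac{M-1}{\kappa+1}$ for each informed $k$ and $d_s=\frac{\kappa}{\kappa+1}$, when $m\ge1$. Cooperative jamming \cite{XU,MXU}]:} Each informed relay hides one symbol under the noise of every other relay.
\item {[Scheme 3 achieving $\alpha_k=\frac1{s-1}$ on a set $S$ of $s\ge2$ relays and $d_s=1$. Zero-sum beamforming]:} The source distributes symbols that add to zero, and the relays align them at the eavesdropper. The set $S$ either has no blind relay, or consists of one blind relay and informed relays. This combines the alignment of \cite{BMK} with the message-beamforming of \cite{LZK}, which is the case $s=2$.
\item {[Scheme 4 achieving $\alpha_k=1$ on any two relays and $d_s=1$. Computation for jamming \cite{LZK}]:} A common noise cancels at the destination but not at the eavesdropper.
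\end{itemize}

In each scheme, the source sends integer symbols over the links without compression, and the relays act symbol by symbol. This creates a memoryless wiretap channel whose input $V$ is the vector of message symbols. The rate $I(V;Y_1|G)-I(V;Y_2|G)$ is therefore achievable \cite{CK}, where all variables now refer to one channel use.

Fix $\delta\in(0,1)$. For an integer $r$ specified in each scheme, let $L=\lfloor P^{(1-\delta)/(2r)}\rfloor$ and $a=\lfloor\gamma\sqrt P/L\rfloor$, where the constant $\gamma>0$ is small enough to meet the power constraints. Unless stated otherwise, message and noise symbols are independent and uniform on $[-L:L]$, so each has d.o.f.\ $(1-\delta)/r$. We use the following standard form of real interference alignment \cite{MGMK}.

\begin{lem}\label{lem:ria}
Let $f_1,\ldots,f_r$ be rational functions of $(\theta_1,\ldots,\theta_M)$ that are linearly independent over $\mathbb R$. Let $V_1,\ldots,V_r$ be integers of magnitude $O(L)$, and let $N$ be standard Gaussian noise, with $(V_i)_i$, $N$, and $G$ independent. Then $H(V_1,\ldots,V_r\,|\,a\sum_if_iV_i+N,G)=o(\log P)$.
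\end{lem}
\begin{IEEEproof}
The Kleinbock--Margulis theorem \cite{KM} states that if real analytic functions on a connected open set are linearly independent together with 1, then their vector of values is not very well approximable at almost every point. Apply it to $(f_i/f_r)_{i<r}$; the case $r=1$ is trivial. For every $\zeta>0$ and almost every $\theta$, there is then $c>0$ with $|\sum_if_iz_i|\ge c\|z\|_\infty^{-(r-1)-\zeta}$ for all nonzero integer vectors $z$. The minimum distance of the constellation is thus at least a constant times $\sqrt P L^{-r-\zeta}$, which tends to infinity for small $\zeta$. Since $\theta$ has a density, dominated convergence and Fano's inequality finish the proof.
\end{IEEEproof}

\subsubsection*{Scheme 1}
Let $r=M$. Every relay $j$ sends $aU_j/h_j$, where $U_j$ is its own noise symbol. Relay $k$ adds $V/h_k$, where $V$ is uniform on $[0:a-1]$. Then $Y_1=a\sum_jU_j+V+N_1$, and reduction modulo $a$ shows that $H(V|Y_1)=O(1)$. Given $V$, Lemma \ref{lem:ria} applies at the eavesdropper with $f_j=\theta_j$. Hence,
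\begin{align}
I(V;Y_2|G)=I(V,U;Y_2|G)-I(U;Y_2|V,G)\le\tfrac\delta2\log P+o(\log P).\label{eq:leak}
\end{align}

\subsubsection*{Scheme 2}
Let $r=\kappa+1$. Every relay $j$ sends $aU_j/h_j$, and each informed relay $k$ adds $\frac{a}{g_k}\sum_{j\ne k}\theta_jV_{kj}$. The destination receives $\sum_jU_j$ and the $\kappa$ message symbols with the linearly independent coefficients $1$ and $\theta_j/\theta_k$, so Lemma \ref{lem:ria} applies. The eavesdropper's signal depends on the symbols only through the $M$ sums $U_j+\sum_kV_{kj}$. Each takes at most $M(2L+1)$ values, so $I(V;Y_2|G)\le M\log M$.

\subsubsection*{Scheme 3}
Let $r=s-1$. Choose $k_0\in S$, taking the blind relay if $S$ has one. The message symbols are $V_k$ for $k\in S\setminus\{k_0\}$, and the source computes $V_{k_0}=-\sum_{k\ne k_0}V_k$. Relay $k\in S$ sends $a\omega V_k/g_k$, where $\omega=\theta_{k_0}$ if $k_0$ is blind and $\omega=1$ otherwise. Each relay knows its coefficient, because $\theta_{k_0}/g_{k_0}=1/h_{k_0}$. The outputs are
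\begin{align*}
Y_1=a\omega\sum_{k\in S\setminus\{k_0\}}\big(\theta_k^{-1}-\theta_{k_0}^{-1}\big)V_k+N_1,\qquad Y_2=N_2.
\end{align*}
Lemma \ref{lem:ria} applies at the destination, and nothing is leaked.

\subsubsection*{Scheme 4}
Let $r=1$. The source sends $V+U$ to relay $j$ and $U$ to relay $k$, which transmit $a(V+U)/h_j$ and $-aU/h_k$. Then $Y_1=aV+N_1$, and \eqref{eq:leak} follows from Lemma \ref{lem:ria} with $f_1=\theta_j-\theta_k$.

Letting $\delta\to0$ slowly with $P$ gives the four stated tuples. Any vanishing excess in link usage is absorbed by idle time.

\subsection{Proof for the achievability part of Theorem \ref{thm:sum}}
The function in \eqref{eq:sum} has the corner points $(A,d_s)=(\frac{\kappa}{\kappa+1},\frac{\kappa}{\kappa+1})$ and $(\frac{\rho+1}{\rho},1)$. The first is achieved by Scheme 1 if $m\le1$ and by Scheme 2 otherwise. If $\rho=1$, the second is achieved by Scheme 4. If $\rho\ge2$, it is achieved by Scheme 3 on $\rho+1$ relays. These are all the informed and local relays, together with one blind relay when $m'=0$ and $m<M$. Time-sharing among these points and silence gives \eqref{eq:sum}. If all relays have the same type, time-sharing over their permutations makes the links equal. \hfill\IEEEQED

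\subsection{Proof for the achievability part of Theorem \ref{thm:all}}
Let $d$ be the right side of \eqref{eq:all}. If $d\le\frac{M-1}{M}$, use Scheme 1 for a fraction $\frac{Md}{M-1}$ of the time. Since $d\le A$, this time can be divided among the relays so that no link is overloaded.

Otherwise, let $\nu=Md-(M-1)\in(0,1]$. The inner minimum in \eqref{eq:all} implies
\begin{align*}
\nu\le\min_{s\in[1:M]}\Big\{(s-1)(A-d)+\sum_{k>s}\alpha_k\Big\}=\sum_{k=2}^M\min\{\alpha_k,A-d\}.
\end{align*}
By continuity, there is $x\in[0,\min\{\alpha_2,A-d\}]$ such that the numbers $\beta_k=\min\{\alpha_k,x\}$ satisfy $\sum_{k\ge2}\beta_k=\nu$. Put $\beta_{M+1}=0$. For each $s\in[2:M]$, use Scheme 3 on $[1:s]$ for a fraction $(s-1)(\beta_s-\beta_{s+1})$ of the time. These fractions add to $\nu$, and they use $\beta_k$ on link $k$, because $\beta_1=\beta_2=x$. The unused link d.o.f.'s add to
\begin{align*}
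A-\nu-x\ge d-\nu=(1-\nu)\frac{M-1}{M}.
\end{align*}
This suffices to run Scheme 1 for the remaining fraction $1-\nu$, and the total secure d.o.f.\ is $d$. \hfill\IEEEQED

\section{Conclusion}\label{sec:concl}
For the fast-fading Gaussian diamond-wiretap channel with informed, local, and blind relays, we found the optimal trade-off between the secure d.o.f.\ and the total link d.o.f. With no blind relay and at most one informed relay, we found the secure d.o.f.\ for all individual links. In the trade-off, the two kinds of CSI play different roles. Local CSI can make the redundancy sent by the source more effective, which is measured by $\rho$. Noise generated at the relays becomes more effective, as measured by $\kappa$, only when at least two relays are informed.

The secure d.o.f.\ for prescribed links and a general mixture of types remains open, as does the case in which each relay knows an arbitrary subset of the gains. Our converse uses the independence of the fading over time and does not cover fixed gains.

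\end{document}
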